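# Almost-Sure Termination of Round-Based Register Protocols under the Uniform Scheduler: Π⁰₂-Complete for Five Processes, Decidable for Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Round-based register protocols describe identical finite-state processes that move through asynchronous rounds, with new shared registers in every round. Whether such a system *can* terminate is decidable in polynomial space. We ask whether it terminates with probability 1 when a uniformly random process is scheduled at each step, and we characterize the possible answers. Leaving aside the sizes 1 to 4, the sets of system sizes for which a protocol terminates almost surely are exactly the $\Pi^0_2$ sets. This holds even if registers are write-once bits and processes access only their current round. Hence cut-offs need not exist, and almost-sure termination is $\Pi^0_2$-complete already for five deterministic processes. For two processes, we prove it decidable. The same results hold for almost-sure coverability. The lower bound stores counters in the time delays between processes, and detects when scheduling noise has made them unreadable.

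## 1 Introduction

**Termination under random scheduling.** Round-based register protocols were introduced by Bertrand, Markey, Sankur and Waldburger [4] to verify algorithms such as Aspnes' consensus [2]. Their safety problem is PSPACE-complete [4]. Waldburger [17] extended this bound to all presence reachability properties, which include the existence of an execution where every process terminates.

A consensus algorithm needs more than the possibility of termination. Aspnes' algorithm has infinite executions, and is correct because they have probability zero under a noisy scheduler. The simplest such scheduler picks a uniformly random process at each step.

Without rounds, this setting is well behaved. Bouyer, Markey, Randour, Sangnier and Stan [5] proved that almost-sure coverability has a *cut-off*: the answer is the same for all large numbers of processes, and it is computable in exponential space. With rounds, even a fixed number of processes yields an infinite Markov chain, since processes can drift apart.

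**Contributions.** We call the set of sizes $n$ for which a protocol terminates almost surely under the uniform scheduler its *spectrum*. Every spectrum is $\Pi^0_2$. Our main result is the converse: for every $\Pi^0_2$ set $S$, one can construct a protocol with spectrum $S\cup\{1,2,3,4\}$ (Theorem 2). The protocol uses 17 write-once bits per round and never reads from an earlier round.

This gives the exact degree of undecidability of the parameterized questions (Corollary 3). It also shows that parameterization is not the source of the difficulty: five deterministic processes suffice for $\Pi^0_2$-hardness. For at most two processes we give a decision procedure that applies to all protocols (Theorem 4). The cases of three and four processes remain open.

Five processes cannot store a counter in their number. Nor can they use the registers as a work tape, because nobody returns to an earlier round. We store counters in the *times* by which four processes trail a fifth. These times fluctuate randomly, so we use their ratios and inflate all of them geometrically, which makes the errors summable.

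Such a simulation is correct only with positive probability, whereas almost-sure termination also depends on the executions where it fails. We therefore prove a dichotomy for arbitrary delays. With probability bounded below, either the noise is detected, or the simulation is exact forever from *some* machine configuration. The simulated machine is designed to halt from every configuration whenever $n\in S$.

**Related work.** The closest earlier work is Waldburger's thesis [18], which we cite from memory and do not rely on. It exhibits random-walk behaviour in round-based protocols under stochastic schedulers and studies a decidable sufficient condition for termination, almost-sure obstruction-freedom. It leaves the decidability of the almost-sure problems open.

For round-based message passing with threshold guards, Bertrand, Ghorpade and Rubin [3] prove that parameterized verification is undecidable. Their model is not probabilistic, their counters are numbers of processes, and their fixed-size problem is decidable. Almost-sure termination is $\Pi^0_2$-complete for probabilistic programs with unbounded variables [10]. Stability is undecidable for constrained random walks [8] and for queueing networks with deterministic service times [9]. Those reductions can update counters exactly.

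We borrow several ideas. Encoding a counter in the logarithm of a continuous quantity is classical for hybrid systems [1]. Summable error probabilities are used to compute with chemical reaction networks [16]. Counter machines started in arbitrary configurations are studied in [11]. Our delays obey Lindley's recursion [12], and our algorithm uses a drift argument of the kind known for probabilistic one-counter automata [6].

Three technical proofs are placed in the appendix. The standard probability theorems that we use by name can be found in [7].

## 2 Round-Based Register Protocols under the Uniform Scheduler

### 2.1 Definitions

We use the model of [4, 17], with one initial state and a target state.

**Definition 1.** A *protocol* $\mathcal P$ consists of:

- a finite set $Q$ of states, with an initial state $q_0$ and a target state $q_f$;
- a number $r$ of registers per round and a visibility range $v\in\mathbb N$;
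- a finite alphabet $D$ with an initial symbol $d_0$;
- a set of transitions $(q,a,q')$ with $q\ne q_f$. The action $a$ is $\mathsf{Inc}$, or $\mathsf{write}_\alpha(d)$ with $d\neq d_0$, or $\mathsf{read}^{-i}_\alpha(d)$ with $0\le i\le v$, where $1\le\alpha\le r$ and $d\in D$.

Each process has a state and a round. For a process in round $k$, the action $\mathsf{Inc}$ moves it to round $k+1$, and $\mathsf{write}_\alpha(d)$ stores $d$ in register $\alpha$ of round $k$. The action $\mathsf{read}^{-i}_\alpha(d)$ is enabled when $k\ge i$ and register $\alpha$ of round $k-i$ holds $d$. Initially, all $n$ processes are in state $q_0$ at round 0 and all registers hold $d_0$.

A *flag protocol* has $v=0$, $D=\{0,1\}$ and $d_0=0$. Its registers are thus write-once bits, which we call *flags*. A protocol is *deterministic* if a process never has two enabled transitions.

At each step, the *uniform scheduler* picks one of the $n$ processes uniformly at random. That process takes one of its enabled transitions uniformly at random, or does nothing if it has none. Equivalently, the processes act at the ticks of independent Poisson clocks of rate 1. We use this continuous time throughout.

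### 2.2 Almost-Sure Reachability Problems

The problems COVER and TARGET of [17] have the following almost-sure counterparts:

$$\mathrm{Cov}(\mathcal P)=\{n\ge1 : \text{with } n \text{ processes, almost surely some process reaches } q_f\},$$

$$\mathrm{Term}(\mathcal P)=\{n\ge1 : \text{with } n \text{ processes, almost surely all processes reach } q_f\}.$$

We call these sets the *spectra* of $\mathcal P$. A spectrum has a *cut-off* if it is finite or cofinite.

A set is $\Pi^0_2$ if it has the form $\{n:\forall i\,\exists j\,R_0(n,i,j)\}$ with $R_0$ primitive recursive. As an input, it is given by $R_0$.

**Theorem 2.** *Under the uniform scheduler, both spectra of every protocol are $\Pi^0_2$, uniformly in the protocol. Conversely, from a $\Pi^0_2$ set $S$ of positive integers, one can compute a flag protocol $\mathcal P_S$ with 17 flags per round such that*

$$\mathrm{Cov}(\mathcal P_S)=\mathrm{Term}(\mathcal P_S)=S\cup\{1,2,3,4\}.$$

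*Only one state of $\mathcal P_S$ offers a choice between enabled transitions, and it is unreachable when $n\le5$.*

For the first claim, the probability $\pi_t$ of meeting the objective within $t$ steps is a computable rational. The objective is almost sure if and only if $\forall i\,\exists t\ \pi_t>1-2^{-i}$. The converse is proved in Sections 3 and 4. It gives, for instance, a protocol that terminates almost surely with $n\ge 5$ processes exactly when $n$ is prime.

**Corollary 3.** *For either spectrum, the completeness results of Figure 1 hold, both for all protocols and for flag protocols. Hardness for $n=5$ holds for deterministic flag protocols.*

| Question about the spectrum | Status |
|---|---|
| Does it contain $n$, for $n\le 2$? | decidable (Theorem 4) |
| Does it contain $n$, for any fixed $n\ge5$? | $\Pi^0_2$-complete |
| Does it contain every $n$? | $\Pi^0_2$-complete |
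| Does it contain every large enough $n$? | $\Sigma^0_3$-complete |
| Does it have a cut-off? | $\Sigma^0_4$-complete |

*Figure 1. Almost-sure coverability and termination under the uniform scheduler.*

*Proof.* The upper bounds follow by counting quantifiers. For the two $\Pi^0_2$ lower bounds, apply Theorem 2 to $S=\{n\ge1:\varphi\}$, where $\varphi$ is a $\Pi^0_2$ sentence. For $n=5$, the unreachable choice can be deleted.

Cofiniteness of a computably enumerable set is $\Sigma^0_3$-complete [15], and such sets are $\Pi^0_2$. This gives the fourth line. By relativization, cofiniteness of a $\Sigma^0_2$ set $W$ is $\Sigma^0_4$-complete. The $\Pi^0_2$ set $S=\{2m+2:m\notin W\}$ is never cofinite, and it is finite exactly when $W$ is cofinite. This gives the last line. ∎

**Theorem 4.** *Given any protocol $\mathcal P$ and $n\in\{1,2\}$, one can decide whether $n\in\mathrm{Cov}(\mathcal P)$ and whether $n\in\mathrm{Term}(\mathcal P)$.*

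## 3 Storing Counters in Delays

### 3.1 Sign Machines

Two nearly equal delays cannot be compared reliably, so we simulate machines that tolerate this.

**Definition 5.** A *sign machine* has finitely many states, two counters $a_1,a_2\in\mathbb Z$ and an infinite input stream of bits. Each state carries one instruction:

- $\mathsf{add}(j,\delta)$, with $\delta=\pm1$, adds $\delta$ to $a_j$ and moves to a given state;
- $\mathsf{sign}(j)$ takes branch $+$ if $a_j>0$, branch $-$ if $a_j<0$, and *either* branch if $a_j=0$;
- $\mathsf{input}$ consumes the next bit and branches on it;
- $\mathsf{halt}$ ends the run.

A *run* is a maximal sequence of such moves. For $e\in\mathbb N$, an *$e$-stream* is a sequence of independent bits, each equal to 1 with probability $2^{-e}$.

**Proposition 6.** *From a $\Pi^0_2$ set $S$, one can compute a sign machine $M$ with a state $p_0$ such that, for every $e\in\mathbb N$, the following hold on an $e$-stream.*

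1. *If $5+e\in S$, then almost surely every run from every configuration halts.*
2. *If $5+e\notin S$, then there are $a_1,a_2$ such that, with probability at least $9/10$, no run from $(p_0,a_1,a_2)$ halts.*

The machine repeatedly estimates $e$ from its input. The proof is in Appendix A. We fix $S$, $M$ and $p_0$ until the end of Section 4.

### 3.2 The Protocol

The flags of a round are $\mathsf{seen}$, $\mathsf{stop}$, $\mathsf{go}$, $\mathsf{mark}$, $\mathsf{id}_0,\dots,\mathsf{id}_4$ and eight *command flags*. The command flags encode a vector $c\in\{-1,0,1,2\}^4$, with two flags per coordinate.

Each of the following operations is one step. *Set* writes 1. *Test* reads a flag and branches on its value. *Wait* reads 1, and blocks until this is possible. *Skip* sets $\mathsf{seen}$ once more. *Guard* tests a flag and raises an alarm if it is 1.

**Round 0.** A process tests $\mathsf{id}_0,\dots,\mathsf{id}_4$ in order. At the first $i$ for which it reads 0, it sets $\mathsf{id}_i$ and takes *role* $i$. If it reads 1 five times, it becomes a *marker*. Role 0 is the *leader*, and role $i\ge1$ is *follower* $i$. A leader then tests $\mathsf{id}_4$. Finally each process performs $\mathsf{Inc}$. A leader that read 0 from $\mathsf{id}_4$ raises an alarm on entering round 1.

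**Rounds $k\ge1$.** Each process executes its column of Figure 2.

| Leader (19 steps) | Follower $i$ ($19+c_i$ steps) | Marker (5 steps) |
|---|---|---|
| set $\mathsf{seen}$ | set $\mathsf{seen}$ | set $\mathsf{seen}$ |
| guard $\mathsf{id}_0$ | guard $\mathsf{id}_i$ | guard $\mathsf{stop}$ |
| set $\mathsf{id}_0$ | set $\mathsf{id}_i$ | set $\mathsf{mark}$ **or** skip |
| guard $\mathsf{stop}$ | wait for $\mathsf{go}$ | guard $\mathsf{id}_0$ |
| test $\mathsf{mark}$ | guard $\mathsf{stop}$ | $\mathsf{Inc}$ |
| write $c$ (8 sets or skips) | read $c_i$ (2 tests) | |
| set $\mathsf{go}$ | skip $11+c_i$ times | |
| test $\mathsf{id}_1,\dots,\mathsf{id}_4$ | $\mathsf{Inc}$ | |
| $\mathsf{Inc}$ | | |

*Figure 2. One round of $\mathcal P_S$.*

The leader runs a finite-state *program*, given in Section 3.5. The state of this program at the start of a round determines $c$. At the $\mathsf{Inc}$, the state is updated from the tests of $\mathsf{mark}$ and $\mathsf{id}_1,\dots,\mathsf{id}_4$, and the program may raise an alarm.

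**Alarms.** A process that raises an alarm abandons its code and repeats the following:

> set $\mathsf{stop}$; set $\mathsf{go}$; test $\mathsf{seen}$, moving to $q_f$ if it is 0; $\mathsf{Inc}$.

This is the only way to reach $q_f$. The only choice in the protocol is that of the markers, and a marker exists only if five other processes have taken roles.

### 3.3 Alarms and Roles

**Lemma 7.** *Almost surely, if some process raises an alarm, then all processes reach $q_f$.*

*Proof.* Call a process *calm* until it raises an alarm. Only calm processes set $\mathsf{seen}$, and they need at least five steps to cross a round $k\ge1$. By the law of large numbers, at time $t$ the flag $\mathsf{seen}$ is set only in rounds up to $(1+o(1))t/5$. An alarmed process never blocks and crosses a round in four steps. So every alarmed process terminates.

Let $k\ge1$ be the least round in which a process terminates. That process set $\mathsf{stop}$ and $\mathsf{go}$ in round $k$ before reading 0 from $\mathsf{seen}$. A calm process sets $\mathsf{seen}$ before it guards $\mathsf{stop}$. Hence no process leaves round $k$ calm.

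The first process to take a step becomes a leader. It never blocks, and it sets $\mathsf{go}$ in each of the rounds $1,\dots,k-1$, whether it is calm or not. So no calm process blocks forever, and every process raises an alarm. ∎

Both spectra of $\mathcal P_S$ therefore equal the set of $n$ for which an alarm is raised almost surely.

We say that round 0 is *proper* if each role is taken by exactly one process and the leader reads 1 from $\mathsf{id}_4$. This requires $n\ge5$.

**Lemma 8.** *Almost surely, round 0 is proper or an alarm is raised.*

*Proof.* If a leader reads 0 from $\mathsf{id}_4$, it raises an alarm. Otherwise some process took role 4 after reading 1 from $\mathsf{id}_0,\dots,\mathsf{id}_3$, so all five roles are taken.

Suppose that two processes share role $i$. If no alarm is raised, both go through every round. For each $k\ge1$, consider the first step at which a process of role $i$ guards $\mathsf{id}_i$ in round $k$. Given the past, the same process takes the next step with probability $1/n$. It then sets $\mathsf{id}_i$, and the other process will raise an alarm. By the conditional Borel–Cantelli lemma, avoiding this for all $k$ has probability 0. ∎

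### 3.4 Lags

Flags are never reset, so an enabled wait stays enabled. Since Poisson clocks are memoryless, we may sample in advance an independent exponential *duration* of mean 1 for the $j$-th step of each process in each round. This duration runs from the moment the process has completed its previous step and is not blocked.

We also sample the choices of the markers in advance. Suppose that round 0 is proper, an event that depends only on the durations of round 0. There are then $e=n-5$ markers. Let $w_k=1$ if no marker chooses to set $\mathsf{mark}$ in round $k$, and $w_k=0$ otherwise. The sequence $(w_k)$ is an $e$-stream.

The *core system* consists of the leader and the followers alone, with the same durations, where the test of $\mathsf{mark}$ in round $k$ returns $1-w_k$.

**Lemma 9.** *Suppose that round 0 is proper.*

1. *If the core system raises an alarm, so does the full system.*
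2. *Suppose that the core system raises no alarm, and that the durations make every marker complete every round $k\ge1$ before the leader enters it. Then the full system raises no alarm.*

*Proof.* A marker that reads 0 from $\mathsf{id}_0$ has carried out its choice before the leader tests $\mathsf{mark}$ in that round. So in an execution without alarms, the five processes with roles behave as in the core system. This proves (1).

Under the hypotheses of (2), they also behave as in the core system up to the first alarm, and until then the markers read 0 at both guards. So there is no first alarm. ∎

In the core system, a first alarm can only come from the leader's program. Let $A_k$ be the time at which the leader sets $\mathsf{go}$ in round $k$. Let $B^i_k$ be the time at which follower $i$ sets $\mathsf{id}_i$ in round $k$. The *lag* of follower $i$ is

$$Y^i_k=\max(0,\,B^i_k-A_k).$$

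Let $c$ be the command of round $k$. Figure 2 gives

$$A_{k+1}=A_k+\Gamma^0_k,\qquad B^i_{k+1}=\max(A_k,B^i_k)+\Gamma^i_k,$$

where $\Gamma^0_k$ is a sum of 19 fresh durations and $\Gamma^i_k$ is a sum of $19+c_i$ fresh durations. Therefore

$$Y^i_{k+1}=\max(0,\;Y^i_k+c_i+\xi^i_k),\qquad \xi^i_k=\Gamma^i_k-\Gamma^0_k-c_i. \tag{1}$$

Given the earlier lags and commands, $\xi^i_k$ has mean 0 and variance $38+c_i\le40$.

Follower $i$ is *spotted* in round $k$ if the leader reads 1 from $\mathsf{id}_i$. Let $\eta^i_k$ be the sum of the first $i$ durations in $\Gamma^0_k$. Almost surely,

$$i\text{ is spotted in round }k\iff Y^i_k<\eta^i_k,\qquad\text{and}\qquad 0<\eta^i_k\le\Gamma^0_k. \tag{2}$$

The pairs formed by the program state at the start of round $k$ and the vector $Y_k$ are thus a time-homogeneous Markov chain. From now on, "the past" refers to this chain.

### 3.5 The Program of the Leader

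Lags 1, 2 and 3 are the *working lags*, and lag 4 is scratch space. A lag vector $y$ with positive working lags represents counter $j\in\{1,2\}$ by

$$\alpha_j(y)=\log_2(y_j/y_3).$$

A *stage* is given by a command $c$ for which $I=\{i:c_i=-1\}$ is nonempty. The leader issues $c$ in every round until some follower in $I$ is spotted. The stage ends with that round, and its *outcome* is the least such follower.

The leader also watches for noise. **If a follower $i\le3$ with $c_i=0$ is spotted during a stage, the leader raises an alarm.**

Without noise, a stage would act on the lags by its *ideal map*

$$F_c(y)=y+\tau c,\qquad \tau=\min_{i\in I}y_i.$$

Let $u_1,\dots,u_4$ be the unit vectors. We use three blocks of stages.

- $\mathsf{Flush}$ is the stage $-u_4$. Ideally, it sets $y_4$ to 0.
- $\mathsf{Double}(i)$, for $i\le3$, is the stage $-u_i+2u_4$ followed by the stage $u_i-u_4$. Ideally, when $y_4=0$, it doubles $y_i$ and changes nothing else.
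- $\mathsf{Compare}(j)$, for $j\le2$, is the stage $-u_j-u_3+u_4$ followed by the stage $u_j+u_3-u_4$. Ideally, when $y_4=0$, it changes nothing.

The program stores a state of $M$, initially $p_0$. On $\mathsf{halt}$ it raises an alarm. Every other instruction is executed by a *phase*:

> $\mathsf{Flush}$; then $\mathsf{Double}(1)$ nine times, $\mathsf{Double}(2)$ nine times and $\mathsf{Double}(3)$ nine times.

The phase is adapted to the instruction as follows.

- For $\mathsf{add}(j,\delta)$, the block $\mathsf{Double}(j)$ is executed $9+\delta$ times instead.
- For $\mathsf{sign}(j)$, the phase ends with $\mathsf{Compare}(j)$. Branch $+$ is taken if the first stage of this block has outcome 3, and branch $-$ otherwise.
- For $\mathsf{input}$, the bit is $w_k$, where $k$ is the first round of the phase.

A phase has at most 57 stages. This completes the definition of $\mathcal P_S$.

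## 4 Correctness of the Simulation

Sections 4.1 and 4.2 concern the core system. For the analysis, we let the leader record an alarm raised during a stage and carry on. This does not affect whether an alarm is raised. We write $\|\cdot\|$ for the maximum norm.

### 4.1 Stages and Phases

When the lags are of order at most $L$, the noise in a stage is of order $\sqrt L$. The next two lemmas make this precise and are proved in Appendix B.

**Lemma 10.** *Let a stage $c$ start with lags $y$. Let $\tau=\min_{i\in I}y_i$, $L\ge\max(1,\|y\|)$ and $1\le h\le L$. With probability at least $1-2700L/h^2$, all of the following hold.*

- *(a) The stage ends, with lags within $8h$ of $F_c(y)$.*
- *(b) It lasts more than $\tau-2h$ rounds, and its outcome $i$ satisfies $y_i\le\tau+4h$.*
- *(c) No follower $i$ with $c_i=0$ and $y_i\ge2h$ is spotted.*

Taking $h=L\to\infty$ shows that every stage ends almost surely.

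For a phase that starts with lags $y$, the *ideal lags* after $m$ stages are obtained by applying the first $m$ ideal maps to $y$. Put $L(y)=\max(1,\|y\|)$.

**Lemma 11.** *There is an absolute constant $C\ge1$ with the following property. Let a phase start with lags $y$, and let $1\le h\le L(y)$. With probability at least $1-CL(y)/h^2$, every stage of the phase satisfies (a)–(c) for its actual starting lags, and the lags after every stage are within $Ch$ of the ideal lags.*

### 4.2 Above and Below the Noise

We compare the smallest working lag with the noise by setting

$$\mu(y)=\min(y_1,y_2,y_3),\qquad \rho(y)=\mu(y)/\sqrt{L(y)}.$$

Let $\lambda=4\sqrt C$ and $K=1000\,C\lambda$.

**Proposition 12.** *Let a phase start in machine state $p$ with lags $y$ such that $\rho(y)\ge K$. Let $a_1,a_2$ be integers with $|\alpha_j(y)-a_j|\le1/2$. With probability at least $9/10$, no stage raises an alarm from then on, and the leader follows a run of $M$ from $(p,a_1,a_2)$ on the bits that it inputs.*

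*Proof.* Number the phases from $t=0$. Let $y(t)$ be the lags at the start of phase $t$, and define $L_t,\mu_t,\rho_t$ accordingly. Put

$$h_t=\lambda2^t\sqrt{L_t},\qquad \theta_t=2^{-t}/1000.$$

Call phase $t$ *good* if the conclusion of Lemma 11 holds with $h=h_t$. We show by induction that $\rho_t\ge4^tK$ if all earlier phases are good.

The inequality $\rho_t\ge4^tK$ gives

$$Ch_t\le\theta_t\mu_t. \tag{3}$$

In particular $1\le h_t\le L_t$, so phase $t$ is good except with conditional probability $C/(\lambda^24^t)$.

The ideal lags at the end of the phase are $2^{9+\delta_i}y_i(t)$ for $i\le3$, and 0 for $i=4$. Here $\delta_3=0$, and $\delta_1,\delta_2\in\{-1,0,1\}$ are the counter updates of the instruction. If the phase is good, (3) shows that each working lag is within a factor $1\pm\theta_t$ of its ideal value. It also gives

$$\mu_{t+1}\ge2^8(1-\theta_t)\mu_t,\qquad L_{t+1}\le2^{10}(1+\theta_t)L_t.$$

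Hence $\rho_{t+1}\ge4\rho_t$, which completes the induction. All phases are therefore good, except with probability $\sum_tC/(\lambda^24^t)=1/12$. Assume that they are.

*No stage raises an alarm.* A working lag with $c_i=0$ has ideal value at least $\mu_t$ at the start of the stage. Its actual value is at least $\mu_t-Ch_t\ge2h_t$, so (c) applies.

*The counters are tracked.* Phase $t$ changes $\alpha_j$ by $\delta_j$, up to an error of at most $\log_2\frac{1+\theta_t}{1-\theta_t}\le3\theta_t$. Let $a_j(t)$ be $a_j$ plus the updates of the first $t$ phases. Since $\sum_t3\theta_t=0.006$, we have $|\alpha_j(y(t))-a_j(t)|\le0.51$.

*The sign tests are legal.* Suppose that phase $t$ executes $\mathsf{sign}(j)$ and that $a_j(t)\ge1$. Then $y_j(t)\ge2^{0.49}y_3(t)\ge1.4\,y_3(t)$. At the start of $\mathsf{Compare}(j)$, lag $j$ thus exceeds lag 3 by at least $0.4\mu_t-2Ch_t>4h_t$. By (b), the outcome is 3, and branch $+$ is taken. Symmetrically, branch $-$ is taken if $a_j(t)\le-1$. If $a_j(t)=0$, both branches are allowed. ∎

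**Proposition 13.** *There is a constant $\pi>0$ such that every phase starting with $\rho(y)<K$ raises an alarm with probability at least $\pi$.*

*Proof.* Let $L=L(y)$, and choose $i\le3$ with $y_i<K\sqrt L$. Let $L_0\ge K^2$ be a sufficiently large constant.

Suppose first that $L\le L_0$. The first round belongs to $\mathsf{Flush}$, where $c_i=0$. By (2), follower $i$ is spotted in it if $\eta^i>L_0$. This has probability at least $\exp(-L_0)$.

Suppose now that $L>L_0$, and choose $j$ with $y_j=L$. Then $j\ne i$. Let $\sigma$ be the first stage of the phase with $c_j=-1$. It is $\mathsf{Flush}$ if $j=4$, and the first stage of the first $\mathsf{Double}(j)$ otherwise. In both cases $I=\{j\}$ and $c_i=0$. We show that $\sigma$ is long enough for the noise to bring lag $i$ to zero.

At the start of $\sigma$, the ideal lag $j$ equals $L$, the ideal lag $i$ is at most $2^{10}K\sqrt L$, and all ideal lags are at most $2^{10}L$. Apply Lemma 11 with $h=\sqrt{2CL}$. For $L_0$ large, with probability at least $1/2$ the actual lags $z$ at the start of $\sigma$ satisfy

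$$z_j\ge L/2,\qquad z_i\le b\sqrt L,\qquad \|z\|\le2^{11}L,$$

where $b=2^{10}K+C\sqrt{2C}$.

Condition on such a $z$, and number the rounds of $\sigma$ from 0. By Lemma 10(b) with $h=L/8$, the stage lasts more than $L/4$ rounds, except with probability $O(1/L)$.

Let $t=\lfloor L/4\rfloor$, and let $Z=\xi^i_0+\dots+\xi^i_{t-1}$ be computed as if the command of $\sigma$ were issued for $t$ rounds. By the central limit theorem, $\Pr(Z\le-b\sqrt L)$ tends to a constant $\kappa>0$ as $L\to\infty$. For $L_0$ large, it follows that with probability at least $\kappa/2$, the stage contains the rounds $0,\dots,t$ and $Z\le-b\sqrt L$.

In that case, lag $i$ is 0 in one of these rounds. Otherwise (1) would give $0<Y^i_t=z_i+Z\le0$. So follower $i$ is spotted and an alarm is raised. We take $\pi=\min(\exp(-L_0),\kappa/4)$. ∎

### 4.3 Proof of Theorem 2

By Lemma 7, it suffices to determine when an alarm is almost sure. For $n\le4$ it is, by Lemma 8. Let $n\ge5$ and $e=n-5$.

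In the core system, the decision to input $w_k$ is made before $w_k$ is read. So, given the past at the start of a phase, the bits input from then on form an $e$-stream. If there are only finitely many, we extend them with fresh independent bits.

**Case $n\in S$.** By Lemmas 8 and 9(1), it suffices to show that the core system raises an alarm almost surely. Consider the start of any phase, with lags $y$.

- If $\rho(y)<K$, an alarm follows with probability at least $\pi$, by Proposition 13.
- If $\rho(y)\ge K$, let $a_j$ be an integer nearest to $\alpha_j(y)$. With probability at least $9/10$, the leader follows a run of $M$, by Proposition 12. Almost surely all such runs halt, by Proposition 6(1), and halting raises an alarm.

Thus, at the start of every phase, the conditional probability of an alarm is at least $\min(\pi,9/10)$. Almost every execution without alarms has infinitely many phases. By Lévy's zero-one law, these conditional probabilities tend to 0 along almost every such execution. Hence executions without alarms have probability 0.

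**Case $n\notin S$.** Take $a_1,a_2$ from Proposition 6(2), and let

$$U=\{y\in(0,\infty)^4:\ \rho(y)>K,\ |\alpha_j(y)-a_j|<1/2\text{ for }j=1,2\}.$$

This set is open. It is nonempty, because scaling $y$ up preserves $\alpha_j(y)$ and makes $\rho(y)$ tend to infinity.

We give the markers a head start. For each marker, consider the supremum over $k\ge1$ of its total duration in rounds $1,\dots,k$ minus the leader's total duration in rounds $2,\dots,k-1$. Since $5<19$, this supremum is almost surely finite. Choose $t_0$ so that, with probability at least $9/10$, it is below $t_0$ for every marker. Call this event $E$.

Let $G$ be the event that round 0 is proper, every marker enters round 1 at least $t_0$ time units before the leader, and $Y_1\in U$. It depends on finitely many durations, none of which occurs in $E$.

The event $G$ contains a nonempty open set of values of these durations. Indeed, let the processes choose their roles one after the other, and let the leader test $\mathsf{id}_4$ afterwards. Then delay the leader's first $\mathsf{Inc}$ to obtain the head start, and delay the followers' first $\mathsf{Inc}$ to obtain lags in $U$. Exponential densities are positive on $(0,\infty)$, so $\Pr(G)>0$.

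Given $G$, each of the following has probability at least $9/10$: the event $E$, the conclusion of Proposition 12 for the first phase, and the conclusion of Proposition 6(2). When all three hold, the core system raises no alarm and the markers stay ahead of the leader. By Lemma 9(2), the full system raises no alarm. This has probability at least $\frac7{10}\Pr(G)>0$. ∎

## 5 An Algorithm for Two Processes

We now prove Theorem 4. Fix an arbitrary protocol and an objective, coverability or termination. No transition leaves $q_f$, so the objective stays met once it is met.

### 5.1 Views and Excursions

The *view* of a process in round $k$ consists of its state, the number $\min(k,v)$, and the contents of the registers of rounds $\max(0,k-v)$ to $k$, indexed relative to $k$. There are finitely many views. When a process runs alone and all later rounds are unwritten, its views form a finite Markov chain, the *solo chain*. This settles $n=1$.

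Let $n=2$. A configuration is *close* if the two rounds differ by at most $v$. Its *type* consists of the two views and the difference of the rounds. Registers above both views are unwritten, and registers below both views are never accessed again. So the type determines the law of the future, up to a shift of rounds.

An *excursion* starts when the difference becomes $v+1$. It lasts until the next close configuration, possibly forever. During an excursion, the *front* process accesses only rounds that the *back* process has not entered. The back process accesses only rounds that the front process has left.

We can therefore generate an excursion round by round, using a finite Markov chain $\mathcal H$. Its states are the pairs of views at distance $v+1$, and an absorbing state $\mathsf{stall}$. In one transition, each process runs independently on its own view, up to and including its next $\mathsf{Inc}$. If one of them never performs $\mathsf{Inc}$, the chain moves to $\mathsf{stall}$. Otherwise, the round that drops out of the front view enters the back view with its current contents, and the front view gains an unwritten round. The transition probabilities are computable rationals.

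Let $f_t,g_t\in(0,\infty]$ be the times taken by the front and the back process in transition $t$. Put $F_t=f_0+\dots+f_t$ and $G_t=g_0+\dots+g_t$. The excursion ends at time $G_t$ for the least $t$ with $G_t<F_t$, and it is endless if there is no such $t$. Every finite path of $\mathcal H$ that avoids $\mathsf{stall}$ can be followed with positive probability without ending the excursion, by scheduling the front process first.

### 5.2 The Decision Procedure

**Lemma 14.** *Given the pair of views at the start of an excursion, one can compute the types in which it ends with positive probability. One can also decide, for each of the following events, whether it has positive probability: the excursion is endless and the objective is met; the excursion is endless and the objective is missed.*

*Proof.* The final types are obtained as follows. Start from a pair reachable in $\mathcal H$. Let the front process take any steps other than $\mathsf{Inc}$, and let the back process run up to and including its $\mathsf{Inc}$. This is reachability in a finite graph.

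If only the front process stalls, the excursion ends. So an endless excursion arises in one of two ways.

*The back process stalls.* From some reachable pair, the back process stays in its round forever while the front process follows the solo chain. These are two independent finite Markov chains. Their product determines whether this happens with positive probability with the objective met, and likewise with the objective missed.

*Neither process ever stalls.* Then neither reaches $q_f$, so the objective is missed. Almost surely, $\mathcal H$ enters a bottom strongly connected component $\mathcal B\ne\{\mathsf{stall}\}$. From each state of $\mathcal B$, the times $f$ and $g$ have finite, computable, rational expectations. Let $d_{\mathcal B}$ be the average of $\mathbb E[g-f]$ under the stationary distribution of $\mathcal B$.

Suppose that $d_{\mathcal B}\le0$. The increments of $G_t-F_t$ between successive visits to a fixed state of $\mathcal B$ are independent, identically distributed and integrable. Their mean is a positive multiple of $d_{\mathcal B}$. Their law is continuous, so they are not almost surely zero. A random walk with such increments has $\liminf=-\infty$ almost surely, including when the mean is zero. So the excursion ends almost surely.

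Suppose that $d_{\mathcal B}>0$. On the event of entering $\mathcal B$, the ergodic theorem gives $G_t-F_t\to+\infty$ almost surely. Hence $\inf_t(G_t-g_0-F_t)$ is finite. Given the steps taken and all the other times, $g_0$ has unbounded support. So with positive probability, $G_t>F_t$ for all $t$.

The second way thus has positive probability exactly when some reachable $\mathcal B$ has $d_{\mathcal B}>0$, which is decidable. ∎

*Proof of Theorem 4.* Observe the execution only at close configurations, which include the initial one. This gives a finite Markov chain on types, with two more absorbing states: *success* and *failure*, for endless excursions that meet or miss the objective. By Lemma 14, its graph of positive transitions is computable.

The objective is met exactly when this chain reaches *success* or a type in which the objective holds. In a finite Markov chain, whether a set is reached almost surely depends only on that graph. ∎

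# Technical Appendix

## A Proof of Proposition 6

Write $S=\{n:\forall i\,\exists j\,R_0(n,i,j)\}$. Let $g(n,m)$ be the largest $\ell\le m$ such that every $i<\ell$ has a witness $j<m$. This function is nondecreasing in $m$, and it is unbounded exactly when $n\in S$. Let $R(n,m)$ be the primitive recursive predicate $g(n,m+1)>g(n,m)$. Then $n\in S$ if and only if $R(n,m)$ holds for infinitely many $m$.

For $m\ge1$, let $\mathrm{est}(m,s)$ be the least $e'\in\{0,\dots,m\}$ that minimizes $|s/m-2^{-e'}|$. Suppose that $m\ge e$ and that $s$ counts the ones among $m$ bits of an $e$-stream. The estimate equals $e$ whenever $|s/m-2^{-e}|<2^{-e-2}$. Hoeffding's inequality gives

$$\Pr(\mathrm{est}(m,s)\ne e)\le2\exp(-2m\,4^{-e-2}), \tag{4}$$

which is summable in $m$. Consider the following program $W$.

> Repeat forever: increment $m$; input $m$ bits and let $s$ be the number of ones; if $R(5+\mathrm{est}(m,s),\,m)$, halt.

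We compile $W$ in three steps, maintaining the following property:

> (∗) From every configuration, every run halts or reaches a point from which it faithfully executes $W$ from the top of its loop, with some value of $m$.

**Step 1: registers over $\mathbb N$.** Primitive recursive functions are computable by programs whose only loops are bounded [13]. We can therefore write the body of $W$ with increments, inputs, $\mathsf{halt}$, and loops of the form "while $z>0$: decrement $z$; $B$", where $B$ does not mention $z$.

By induction on the nesting, such code halts or reaches its end, whatever the instruction and the register values at which it is started. We let the body begin by clearing every register except $m$. This gives (∗).

**Step 2: two counters over $\mathbb N$.** We use Minsky's simulation [14] with counters $x_1,x_2$. The registers are the exponents of the first primes in $x_1$, with $m$ the exponent of 2. Between simulated instructions, $x_2=0$.

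A register instruction becomes a macro that multiplies by a prime or attempts to divide by it. The loops of these macros are not nested, and each decreases a counter that it never increases. We end every macro, including those for inputs, by emptying $x_2$ into $x_1$ and halting if $x_1=0$.

From any configuration, the machine thus halts or reaches the start of a macro with $x_1\ge1$ and $x_2=0$. Every such $x_1$ encodes register values, since its other prime factors have no effect. So (∗) is preserved.

**Step 3: a sign machine.** An integer $a_j$ represents the unique $x_j\in\mathbb Z$ with $|a_j-3x_j|\le1$. Increments and decrements of $x_j$ change $a_j$ by 3.

To compare $a_j$ with a constant $t$, subtract $t$, execute $\mathsf{sign}(j)$ and add $t$ back. The answer $+$ implies $a_j\ge t$, and the answer $-$ implies $a_j\le t$. Before each simulated instruction, $M$ examines both counters as follows.

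- If the comparison with 2 gives $+$, it declares $x_j>0$.
- Otherwise, if the comparison with 1 gives $-$ and the comparison with $-1$ gives $+$, it declares $x_j=0$.
- Otherwise it halts.

These declarations are always correct, and $M$ uses them for its zero tests. The examination never halts when $a_j=3x_j\ge0$. The code for one simulated instruction has no loop. So from any configuration, $M$ halts or starts to simulate the two-counter machine from counter values in $\mathbb N^2$. It then does so correctly for as long as it does not halt. This gives (∗).

Let $p_0$ be the state of $M$ that corresponds to the top of the loop of $W$.

**Proof of (1).** By (∗), a non-halting run eventually executes $W$ from some value $m_0$, after consuming some number $\ell$ of bits. The pair $(\ell,m_0)$ determines how the rest of the stream is cut into blocks.

For each pair, (4) and the Borel–Cantelli lemma show that almost surely all but finitely many blocks yield the estimate $e$. There are countably many pairs, so almost surely this holds for all of them at once. If $5+e\in S$, then $R(5+e,m)$ holds for infinitely many $m$. So $W$ halts, a contradiction.

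**Proof of (2).** Choose $m_0\ge e$ so that $R(5+e,m)$ is false for all $m>m_0$, and so that the bounds (4) for $m>m_0$ sum to at most $1/10$. Let $a_1=3\cdot2^{m_0}$ and $a_2=0$.

Every run from $(p_0,a_1,a_2)$ executes $W$ from $m=m_0$, and none of the halts added in Steps 2 and 3 is taken. With probability at least $9/10$, every estimate equals $e$. In that case no run halts. ∎

## B Proofs for Section 4.1

### B.1 Proof of Lemma 10

Number the rounds of the stage from 0. Let $T=\lceil4L\rceil\le5L$, and imagine that $c$ is issued for $T$ rounds even if the stage ends earlier. Put $Z^i_t=\xi^i_0+\dots+\xi^i_{t-1}$.

Let $E$ be the event that $|Z^i_t|\le h$ for all $i$ and all $t\le T$, and that $\Gamma^0_t\le h$ for all $t<T$. We have $\mathbb E[(\Gamma^0_t)^2]=380$. Kolmogorov's maximal inequality and Markov's inequality give

$$\Pr(\text{not }E)\le\frac{4\cdot40\,T+380\,T}{h^2}\le\frac{2700L}{h^2}.$$

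Assume $E$. Unfolding (1) yields

$$Y^i_t=\max\Big(y_i+c_it+Z^i_t,\ \max_{1\le s\le t}\big(c_i(t-s)+Z^i_t-Z^i_s\big)\Big).$$

Writing $x^+=\max(0,x)$, we obtain for all $t\le T$

$$(y_i+c_it)^+-h\ \le\ Y^i_t\ \le\ (y_i+c_it)^++2h. \tag{5}$$

Take $i\in I$ with $y_i=\tau$, and suppose that $i$ is not spotted in rounds $0,\dots,t$, where $t<T$. By (2), its lag is positive in all these rounds. So $0<Y^i_t=\tau-t+Z^i_t$, and $t<\tau+h$. Since $\lceil\tau+h\rceil<T$, the stage has a last round $t^*\le\lceil\tau+h\rceil\le\tau+2h$.

Now let $i$ be the outcome. By (2) and (5), we have $y_i-t^*-h\le Y^i_{t^*}<h$. Hence

$$\tau\le y_i<t^*+2h\le\tau+4h.$$

This proves (b), and shows that $|t^*+1-\tau|\le3h$.

The stage ends with lags $Y_{t^*+1}$. The function $t\mapsto(y_i+c_it)^+$ is 2-Lipschitz and equals $F_c(y)_i$ at $t=\tau$. So (5) gives $\|Y_{t^*+1}-F_c(y)\|\le2h+6h$, which is (a).

Finally, if $c_i=0$ and $y_i\ge2h$, then (5) gives $Y^i_t\ge h\ge\eta^i_t$ for all $t<T$. By (2), this proves (c). ∎

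### B.2 Proof of Lemma 11

Each ideal map fixes 0 and is 3-Lipschitz, because $\|c\|\le2$ and the minimum is 1-Lipschitz. Let $\varepsilon_m$ be the distance between the actual and the ideal lags after $m$ stages, so that $\varepsilon_0=0$.

As long as the stages satisfy (a), we have $\varepsilon_{m+1}\le3\varepsilon_m+8h$, and hence $\varepsilon_m\le4(3^m-1)h$. Since $h\le L(y)$ and $m\le57$, the actual lags then have norm at most $L'=5\cdot3^{57}L(y)$.

Apply Lemma 10 with $L'$ and $h$ to each stage in turn, conditionally on the past. The total probability of failure is at most $57\cdot2700\,L'/h^2$. Both claims follow with $C=57\cdot2700\cdot5\cdot3^{57}$. ∎
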